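# A non-monotone smoothing-type algorithm with a cube-root iteration bound for solvable second-order cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing-type algorithm of Tang, Dong, Fang and Sun for second-order cone programming (SOCP) has global and local convergence theorems, but no iteration bound. We add one Newton step to each of its iterations. Suppose that the constraint matrix has full row rank, that there are $r$ cones, and that some primal-dual solution has spectral values at most $U$, where $U\geqslant1$. For every $\varepsilon\in(0,1]$, the new algorithm finds, within $O\big((rU/\varepsilon)^{1/3}\ln^{8/3}(2rU/\varepsilon)\big)$ iterations, a point that satisfies the linear constraints, has zero duality gap, and violates each cone by at most $\varepsilon$. It needs neither strict feasibility nor knowledge of $U$. If $U/\varepsilon\leqslant r^{a}$ for a fixed $a<1/2$, this is below the $\sqrt r$ bound of path-following methods by a power of $r$. Local quadratic convergence is retained under the usual non-singularity assumption. For $\ell_\infty$ regression with $q$ residuals and relative accuracy $\varepsilon$, the method solves $(q/\varepsilon)^{1/3}$ linear systems in place of $q^{1/3}\varepsilon^{-2/3}$, up to logarithmic factors.

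*Keywords:* second-order cone programming; smoothing Newton algorithm; non-monotone line search; iteration complexity

*MSC 2020:* 90C25, 90C60, 65K05

## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_r}\subset\mathcal R^n$ be a product of second-order cones
$$\mathcal K^{d}:=\{(x_1,\tilde x)\in\mathcal R\times\mathcal R^{d-1}:\ x_1\geqslant\|\tilde x\|\}.$$
Given $A\in\mathcal R^{m\times n}$, $b\in\mathcal R^m$ and $c\in\mathcal R^n$, we study the pair of programs
$$\text{(P)}\quad\min\{c^{\mathrm T}x:\ Ax=b,\ x\in\mathcal K\},\qquad\text{(D)}\quad\max\{b^{\mathrm T}y:\ A^{\mathrm T}y+s=c,\ s\in\mathcal K\}.$$
Their optimality conditions can be written as
$$Ax=b,\quad A^{\mathrm T}y+s=c,\quad c^{\mathrm T}x=b^{\mathrm T}y,\qquad x,s\in\mathcal K.\tag{1.1}$$
Our standing hypothesis is the following.

**Assumption 1.1.** $A$ has full row rank and (1.1) has a solution.

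Strict feasibility of (P) and (D) implies solvability of (1.1) [1], but not conversely.

Let $\mathbf e$ have the blocks $(1,0,\dots,0)$, and let $\|x\|_\infty$ be the largest value of $|x_{i1}|+\|\tilde x_i\|$ over the blocks $x_i$ of $x$. We call $(x,y,s)$ an *$\varepsilon$-solution* if it satisfies the three equations in (1.1) and
$$x+\varepsilon\mathbf e\in\mathcal K,\qquad s+\varepsilon\mathbf e\in\mathcal K.\tag{1.2}$$
Thus the tolerance holds in every cone, and not only on average. The size of the problem's solutions is measured by
$$U_*:=\max\big\{1,\ \min\{\|(x,s)\|_\infty:\ (x,y,s)\text{ solves }(1.1)\}\big\}.$$

Tang, Dong, Fang and Sun [20] combined the smoothing Newton framework of [18] with the non-monotone line search of [21]. They proved that accumulation points solve (1.1), and that convergence is quadratic if all generalized Jacobians at such a point are non-singular. Weaker local hypotheses have since been studied for related methods, e.g., in [9].

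As for global complexity, Dai, Diao, Liu and Zhang [6] recently gave a path-following smoothing Newton method with $O(\sqrt r\ln(1/\varepsilon))$ iterations under strict feasibility. This matches the interior-point bound [16]. When $m$ is small, $\sqrt r$ can be replaced by $\sqrt m$, up to logarithmic factors. This was shown for linear programs in [13] and for semidefinite programs, which include the SOCP, in [19].

Cube-root bounds, polynomial in $1/\varepsilon$, are known for regression problems [5]. For $\ell_\infty$ regression with $q$ residuals and $d$ unknowns, the best bounds known to us are $\tilde O(q^{1/3}\varepsilon^{-2/3})$ [3] and $\tilde O(d^{1/3}\varepsilon^{-2/3})$ [11] linear systems. Maxima of Euclidean norms are treated in [15]. It is natural to ask whether a smoothing-type algorithm can go below the square root for a general SOCP.

We show that it can, at moderate accuracy. Under Assumption 1.1, our algorithm finds an $\varepsilon$-solution, $0<\varepsilon\leqslant1$, within
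$$O\big((rU_*/\varepsilon)^{1/3}\ln^{8/3}(2rU_*/\varepsilon)\big)\tag{1.3}$$
iterations, with an absolute constant. It also has the global and local convergence properties proved in [20]. To our knowledge, (1.3) is new, and the exponent of $1/\varepsilon$ is new even for $\ell_\infty$ regression.

The scope of (1.3) should be kept in mind. It improves on $\sqrt r$ when $U_*/\varepsilon\leqslant r^a$ with a fixed $a<1/2$. For very high accuracy, or for $m\ll r$, the bounds in [6], [19] can be smaller. Moreover, (1.3) is achieved by the trial points that our additional step generates. We do not claim it for the unmodified algorithm of [20].

Section 2 collects facts on the cone. Section 3 presents the smoothing functions and the algorithm, and Section 4 contains the analysis. Two consequences follow in Section 5, and Section 6 concludes.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm, and $D^kF(u)[h_1,\dots,h_k]$ denotes the $k$th differential. The notation $\tilde O$ hides logarithmic factors. All computations are in exact real arithmetic.

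## 2. Preliminaries

Let $\mathcal C$ be a product of $q$ second-order cones. We write $u\succeq v$ if $u-v\in\mathcal C$. The Jordan product is defined on each block by
$$u_i\circ v_i:=(u_i^{\mathrm T}v_i,\ u_{i1}\tilde v_i+v_{i1}\tilde u_i).$$
Its identity is $\mathbf e$, and $\|\mathbf e\|^2=q$. The spectral values of a block are $\lambda_{1}(u_i)=u_{i1}-\|\tilde u_i\|$ and $\lambda_{2}(u_i)=u_{i1}+\|\tilde u_i\|$. Powers, roots and inverses act on the spectral values. Since $\|u_i\|^2=(\lambda_1^2+\lambda_2^2)/2$ and $u_{i1}=(\lambda_1+\lambda_2)/2$, we have
$$\|u\|_\infty\leqslant\sqrt2\,\|u\|\ \text{ for all }u,\qquad\|u\|^2\leqslant\|u\|_\infty\langle\mathbf e,u\rangle\ \text{ for }u\in\mathcal C.\tag{2.1}$$

Let $L_uv:=u\circ v$ and $P_u:=2L_u^2-L_{u^2}$. On $\operatorname{int}\mathcal C$, let $f(u):=-\frac12\sum_i\ln(\lambda_1(u_i)\lambda_2(u_i))$. For $u,v\in\operatorname{int}\mathcal C$ the following facts are standard [1], [8], [16].

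1. $P_u$ is symmetric positive definite and maps $\mathcal C$ onto itself. Moreover, $P_u^{-1}=P_{u^{-1}}$, $(P_uv)^{-1}=P_u^{-1}v^{-1}$, $P_{u^{-1/2}}u=\mathbf e$ and $P_{u^{-1/2}}\mathbf e=u^{-1}$.
2. $\langle u,u^{-1}\rangle=q$, and $u\succeq v$ implies $v^{-1}\succeq u^{-1}$.
3. $\nabla f(u)=-u^{-1}$ and $\nabla^2f(u)=P_u^{-1}$. The function $2f$ is self-concordant, so
$$|D^3f(u)[h_1,h_2,h_3]|\leqslant2\sqrt2\prod_{j=1}^3D^2f(u)[h_j,h_j]^{1/2}.\tag{2.2}$$

## 3. The algorithm

We use two smoothing functions. The first is that of [4], [20]. For $z=(\mu,x,y,s)$, put
$$\varphi(\mu,x,s):=(1+\mu)(x+s)-\sqrt{(1-\mu)^2(x-s)^2+4\mu^2\mathbf e},$$
$$H(z):=\big(\mu,\ b-Ax,\ c-A^{\mathrm T}y-s,\ \varphi(\mu,x,s)\big),\qquad\Psi(z):=\|H(z)\|^2.$$
Then $H(z)=0$ if and only if $\mu=0$ and $(x,y,s)$ solves (1.1).

**Lemma 3.1** ([20], Theorem 3.1 and Lemma 3.2). *$H$ is locally Lipschitz and strongly semismooth. At every point with $\mu>0$ it is continuously differentiable, and $H'(z)$ is invertible if $A$ has full row rank.*

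The second function smooths the constraint $u\in\mathcal C$. From now on $q\geqslant2$ and $\ell:=\ln(100q)>5$. Define
$$p(u):=\tfrac12\big(u+\sqrt{u^2+4\mathbf e}\big)\in\operatorname{int}\mathcal C,\qquad B(u):=f(p(u))+\tfrac12\|p(u)-u\|^2.$$
Here $p$ is the Chen–Harker–Kanzow–Smale smoothing of the projection onto $\mathcal C$. It satisfies
$$u=p(u)-p(u)^{-1},\tag{3.1}$$
so $B$ is the Moreau envelope of $f$. Next, let
$$\omega_i(u):=\sqrt{1+\|\tilde u_i\|^2}-u_{i1},\qquad\chi(t):=100q\ln(1+\exp t).$$
The function $\omega_i$ is convex and
$$-\lambda_1(u_i)\leqslant\omega_i(u)\leqslant1-\lambda_1(u_i).\tag{3.2}$$
A similar smoothing of norms is used in [15]. For a parameter $R\geqslant\sqrt{2q}$, set
$$F(u):=B(u)+\sum_{i=1}^q\chi(\omega_i(u))+\frac q{R^2}\|u\|^2.\tag{3.3}$$

The next theorem shows that $F$ is quasi-self-concordant in the sense of [2], [3].

**Theorem 3.1.** *$F$ is smooth on the whole space, $\nabla B(u)=-p(u)^{-1}$, and for all $u,d,h$,*
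$$\frac{2q}{R^2}\|h\|^2\leqslant D^2F(u)[h,h]\leqslant300q\|h\|^2,\tag{3.4}$$
$$|D^3F(u)[d,h,h]|\leqslant6\|d\|\,D^2F(u)[h,h].\tag{3.5}$$

*Proof.* Let $G:=\nabla^2f(p(u))$. By (3.1),
$$p'(u)=(I+G)^{-1},\qquad\nabla B=u-p=-p^{-1},\qquad\nabla^2B=G(I+G)^{-1}.$$
Thus the eigenvalues of $\nabla^2B$ lie in $(0,1)$. Differentiating again gives $D^3B[d,h,h]=D^3f(p)[\hat d,\hat h,\hat h]$, where $\hat d=(I+G)^{-1}d$ and $\hat h=(I+G)^{-1}h$. We have $\hat d^{\mathrm T}G\hat d\leqslant\|d\|^2/4$ and $\hat h^{\mathrm T}G\hat h\leqslant D^2B[h,h]$. Hence (2.2) yields
$$|D^3B[d,h,h]|\leqslant\sqrt2\,\|d\|\,D^2B[h,h].$$

Now fix a block and drop its index. Write $\zeta:=\sqrt{1+\|\tilde u\|^2}$, $\zeta_h:=D\zeta[h]$, $\omega_h:=D\omega[h]$ and $S:=D^2\omega$. Then $|\zeta_h|\leqslant\|\tilde h\|$, $|\omega_h|\leqslant\sqrt2\|h\|$, and
$$S[d,h]=\frac{\tilde d^{\mathrm T}\tilde h-\zeta_d\zeta_h}{\zeta},\qquad\frac{\|\tilde h\|^2}{\zeta^3}\leqslant S[h,h]\leqslant\frac{\|\tilde h\|^2}{\zeta},$$
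$$D^3\omega[d,h,h]=-\frac{2S[d,h]\zeta_h+S[h,h]\zeta_d}{\zeta}.$$
It follows that $|\zeta_h|\leqslant\zeta^{3/2}S[h,h]^{1/2}$ and $|S[d,h]|\leqslant\zeta^{-1/2}\|d\|S[h,h]^{1/2}$. Therefore $|D^3\omega[d,h,h]|\leqslant3\|d\|S[h,h]$.

For $W(u):=\chi(\omega(u))$ we have
$$D^2W[h,h]=\chi''\omega_h^2+\chi'S[h,h],$$
$$D^3W[d,h,h]=\chi'''\omega_d\omega_h^2+2\chi''\omega_hS[d,h]+\chi''\omega_dS[h,h]+\chi'D^3\omega[d,h,h].$$
Use $|\chi'''|\leqslant\chi''\leqslant\chi'$ and $2|\omega_hS[d,h]|\leqslant\|d\|(\omega_h^2+S[h,h])$. This gives
$$|D^3W[d,h,h]|\leqslant(4+\sqrt2)\|d\|\,D^2W[h,h].$$
Also, $\chi'\leqslant100q$ and $\chi''\leqslant25q$ give $0\leqslant D^2W[h,h]\leqslant150q\|h\|^2$. Adding the terms of (3.3) proves (3.4) and (3.5). □

The following procedure tries to halve the cone violation $\theta$ on an affine set. In it, a *Newton step with data $(a,t)$* replaces $u\in\mathcal U$ by the minimizer over $\mathcal U$ of the second-order Taylor polynomial at $u$ of $F+\frac t2\|\cdot-a\|^2$. A Newton step requires one linear system, and so does the computation of $u^0$.

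**Procedure 3.1** (One round). The input is a nonempty affine set $\mathcal A$, numbers $U\geqslant\theta>0$, and a point $w$ with $w+\theta\mathbf e\in\mathcal C$.

*Step 0:* Set
$$\xi:=w+2\theta\mathbf e,\qquad T:=4\ell P_{\xi^{-1/2}},\qquad\mathcal U:=T\big(\mathcal A+\tfrac\theta2\mathbf e\big),$$
$$R:=11\ell\sqrt{qU/\theta},\qquad\Lambda:=4\ln(10R),\qquad\tau:=R^{-2/3},\qquad N:=\lceil\Lambda/\tau\rceil.$$
Let $u^0=v^0$ be the point of least norm in $\mathcal U$.

*Step 1:* For $j=0,\dots,N-1$, do the following.

- (a) Set $a^j:=(1-\tau)u^j+\tau v^j$, $\kappa_j:=300q(1-\tau)^{j+1}/\tau^2$, $u:=a^j$ and $t:=\max\{\kappa_j,9000qR\}$.
- (b) While $t>\kappa_j$: set $\vartheta:=1/(1+10\|u-a^j\|)$, replace $t$ by $\max\{\kappa_j,t/(1+\vartheta)\}$, and take a Newton step with data $(a^j,t)$.
- (c) Take $\lceil\log_2(N/\tau)\rceil$ Newton steps with data $(a^j,\kappa_j)$.
- (d) Set $u^{j+1}:=u$ and $v^{j+1}:=v^j+(u^{j+1}-a^j)/\tau$.

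*Step 2:* If $u^N\in\mathcal C$, the round *succeeds* and returns $w^+:=T^{-1}u^N-\frac\theta2\mathbf e$ and $\theta^+:=\theta/2$. Otherwise it *fails*.

The round is also stopped, and fails, as soon as it needs more than $100\Lambda^2R^{2/3}$ linear systems.

Note that $R>80$, $\Lambda>25$ and $\tau<1/2$. A successful round always gives
$$w^+\in\mathcal A,\qquad w^++\theta^+\mathbf e\in\mathcal C.\tag{3.6}$$
A *run with bound $U$* is a sequence of rounds that starts from $(w,\theta)=(0,U)$, passes each output to the next round, and ends at the first failure.

The outer loop of Step 1 is the contracting proximal scheme of Doikov [7], and the exponent $2/3$ for quasi-self-concordant functions goes back to [3]. Supplementing a barrier so as to limit the relative change of the slacks is an idea from the maximum flow algorithms in [12], [14]. What we add is the rescaling by $T$ together with the function (3.3). They allow a radius $R$ of order $\sqrt{qU/\theta}$, up to the factor $\ell$, where a fixed scaling gives $\sqrt q\,U/\theta$.

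For the SOCP we take $\mathcal C=\mathcal K\times\mathcal K\times\mathcal K\times\mathcal K$, so that $q=4r$, and
$$\mathcal A_U:=\{(x,\ s,\ U\mathbf e-x,\ U\mathbf e-s):\ Ax=b,\ A^{\mathrm T}y+s=c,\ c^{\mathrm T}x=b^{\mathrm T}y\text{ for some }y\}.$$
The *auxiliary process* performs a run on $\mathcal A_U$ with bound $U=1$. After each failure it doubles $U$ and starts a new run. The output of each successful round determines a *trial point* $\hat z=(\theta^+,x,y,s)$. By (3.6), $(x,y,s)$ is a $\theta^+$-solution and
$$\|(x,s)\|_\infty\leqslant U+\theta^+.\tag{3.7}$$

**Algorithm 3.1** (A non-monotone smoothing-type algorithm with trial points).

*Step 0:* Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, $\eta_{\max}\in[0,1)$, an integer $J\geqslant0$, and $\mu_0>0$ with $\mu_0\gamma<1$. Take any $(x^0,y^0,s^0)$. Set $z^0:=(\mu_0,x^0,y^0,s^0)$, $\Gamma_0:=\Psi(z^0)$, $Q_0:=1$, $\beta_0:=\gamma\min\{1,\Psi(z^0)\}$ and $k:=0$.

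*Step 1:* Solve
$$H(z^k)+H'(z^k)\Delta z^k=\beta_k(\mu_0,0,0,0).\tag{3.8}$$

*Step 2:* Let $\alpha_k$ be the largest of $1,\delta,\dots,\delta^J$ for which
$$\Psi(z^k+\alpha_k\Delta z^k)\leqslant[1-2\sigma(1-\mu_0\gamma)\alpha_k]\Gamma_k,\tag{3.9}$$
and let $\alpha_k:=0$ if there is none.

*Step 3:* Advance the auxiliary process by one linear system. If this yields a trial point $\hat z$ with $\Psi(\hat z)<\Psi(z^k+\alpha_k\Delta z^k)$, set $z^{k+1}:=\hat z$. Otherwise set $z^{k+1}:=z^k+\alpha_k\Delta z^k$.

*Step 4:* Choose $\eta_k\in[0,\eta_{\max}]$ and set
$$Q_{k+1}:=\eta_kQ_k+1,\quad\Gamma_{k+1}:=\frac{\eta_kQ_k\Gamma_k+\Psi(z^{k+1})}{Q_{k+1}},\quad\beta_{k+1}:=\min\{\beta_k,\gamma\Psi(z^{k+1})\}.$$
Increase $k$ by one and return to Step 1.

If a tolerance $\varepsilon$ is prescribed, one stops at the first trial point with $\theta^+\leqslant\varepsilon$ and returns it. In the analysis we let the algorithm run forever. Without the trial points and the limit $J$, it is the algorithm of [20].

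The system in Step 3 costs the same order of work as (3.8). It minimizes a strictly convex quadratic function of $(x,s)$, with block diagonal Hessians $D_1$ and $D_2$, subject to the three equations in (1.1). This reduces to factorizing $AD_1^{-1}A^{\mathrm T}$ and $AD_2A^{\mathrm T}$ and solving one scalar equation. Each block of $D_1$ and $D_2$ is a multiple of the identity plus a matrix of bounded rank, so $O(m^2n)$ operations suffice.

**Theorem 3.2.** *Under Assumption 1.1, Algorithm 3.1 is well defined. For all $k$, we have $\mu_k>0$, $0<\beta_k\leqslant\gamma\Psi(z^k)$, and*
$$\Psi(z^{k+1})\leqslant\Gamma_{k+1}\leqslant\Gamma_k,\qquad\Gamma_{k+1}\leqslant\eta_{\max}\Gamma_k+\Psi(z^{k+1}).\tag{3.10}$$

*Proof.* The sets $\mathcal A_U$ are nonempty, and $\xi\succeq\theta\mathbf e$ in every round. By (3.4), all steps of the auxiliary process are therefore defined.

Suppose that $\mu_k>0$, $\beta_k>0$ and $\Psi(z^k)\leqslant\Gamma_k$, as is true for $k=0$. Then (3.8) is uniquely solvable by Lemma 3.1. The value $\mu_{k+1}$ is either $\theta^+$ or $(1-\alpha_k)\mu_k+\alpha_k\mu_0\beta_k$, so it is positive. Hence $0<\beta_{k+1}\leqslant\gamma\Psi(z^{k+1})$.

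Steps 2 and 3 give $\Psi(z^{k+1})\leqslant\Gamma_k$. The number $\Gamma_{k+1}$ is a convex combination of these two values, with weight $1-1/Q_{k+1}$ on $\Gamma_k$. By induction $Q_{k+1}\leqslant1/(1-\eta_{\max})$, so this weight is at most $\eta_{\max}$. This proves (3.10). □

## 4. Convergence analysis

We first analyse a single round. Let $u^*$ be the minimizer of $F$ on $\mathcal U$, which exists and is unique by (3.4). The round will be shown to succeed whenever there is a point $\bar u$ with
$$\bar u\in\mathcal U,\qquad\bar u\succeq\ell\mathbf e,\qquad\|\bar u\|\leqslant R.\tag{4.1}$$

**Lemma 4.1.** *Suppose that (4.1) holds. Then $\|u^*\|^2\leqslant3R^2$, and every $\hat u$ with $\|\hat u-u^*\|\leqslant1/2$ satisfies*
$$\hat u\succeq2\mathbf e,\qquad\langle\hat u^{-1},\bar u\rangle\leqslant6q.$$

*Proof.* Write $p:=p(u^*)$ and $t_i:=\omega_i(u^*)$. Optimality gives $\langle\nabla F(u^*),u^*-\bar u\rangle=0$. We estimate the three parts of this product. By (3.1), $\langle p^{-1},u^*\rangle=q-\|p^{-1}\|^2\leqslant q$. By convexity and (3.2),
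$$\langle\nabla\omega_i(u^*),u^*-\bar u\rangle\geqslant t_i-\omega_i(\bar u)\geqslant t_i+\ell-1.$$
Finally, $2\langle u^*,u^*-\bar u\rangle\geqslant\|u^*\|^2-R^2$. With $g(t):=\chi'(t)(t+\ell-1)+1$, we obtain
$$\langle p^{-1},\bar u\rangle+\sum_{i=1}^qg(t_i)+\frac q{R^2}\|u^*\|^2\leqslant3q.\tag{4.2}$$

The function $g$ is nonnegative. This is clear for $t\geqslant1-\ell$. For smaller $t$, it follows from $\chi'(t)\leqslant\exp(t+\ell)$ and the inequality $(a-1)\exp a\geqslant-1$. So every term on the left of (4.2) is nonnegative. Consequently,
$$\|u^*\|^2\leqslant3R^2,\qquad\langle p^{-1},\bar u\rangle\leqslant3q,\qquad g(t_i)\leqslant3q.$$

For $t\geqslant-3$ we have $g(t)\geqslant100q(\ell-4)/(1+\exp3)>4q$. Thus $t_i<-3$ for all $i$, and (3.2) gives $u^*\succeq3\mathbf e$. By (3.1), $p\succeq3\mathbf e$, and hence $p=u^*+p^{-1}\preceq u^*+\mathbf e/3$.

By (2.1), $\|\hat u-u^*\|_\infty\leqslant1$. Therefore $\hat u\succeq2\mathbf e$ and $p\preceq\hat u+\frac43\mathbf e\preceq2\hat u$. It follows that $\hat u^{-1}\preceq2p^{-1}$, and so $\langle\hat u^{-1},\bar u\rangle\leqslant6q$. □

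In the next two lemmas, $\nabla F$ and $\nabla^2F$ refer to the restriction of $F$ to $\mathcal U$. The bounds (3.4) and (3.5) remain valid, and $\nabla F(u^*)=0$.

**Lemma 4.2.** *Fix $j$, and write $a:=a^j$, $\kappa:=\kappa_j$ and $t_0:=\max\{\kappa,9000qR\}$. Suppose that $\|\nabla F(a)\|\leqslant900qR$. Then parts (b) and (c) of Step 1, if not interrupted, take at most*
$$1+(6+20\|u^{j+1}-a\|)\ln(t_0/\kappa)+\lceil\log_2(N/\tau)\rceil$$
*Newton steps, and*
$$\|\nabla F(u^{j+1})+\kappa(u^{j+1}-a)\|\leqslant\kappa\tau/N.\tag{4.3}$$

*Proof.* Let $G_t(u):=\nabla F(u)+t(u-a)$. We first show that a Newton step $d$ with data $(a,t)$ satisfies
$$\|G_t(u)\|\leqslant t/5\quad\Longrightarrow\quad\|G_t(u+d)\|\leqslant\tfrac12\|G_t(u)\|.\tag{4.4}$$
Put $\pi:=\|G_t(u)\|/t$. Since $d=-(\nabla^2F(u)+tI)^{-1}G_t(u)$, we have $\|d\|\leqslant\pi$ and $D^2F(u)[d,d]\leqslant\pi^2t/4$. By (3.5), the quantity $D^2F[d,d]$ grows by a factor of at most $\exp(6\pi)$ along the segment $[u,u+d]$. Taylor's formula and (3.5) now give
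$$\|G_t(u+d)\|\leqslant6\int_0^1(1-\rho)\,D^2F(u+\rho d)[d,d]\,\mathrm d\rho\leqslant\tfrac34\exp(6\pi)\pi^2t.$$
For $\pi\leqslant1/5$ we have $\frac34\pi\exp(6\pi)<\frac12$, which proves (4.4).

At the start of (b), $\|G_t(u)\|\leqslant t/10$. Suppose that this holds before $t$ is reduced to $t'$. Then
$$\frac{\|G_{t'}(u)\|}{t'}\leqslant\frac{1+\vartheta}{10}+\vartheta\|u-a\|=\frac15.$$
By (4.4), the Newton step restores the bound $1/10$. So the bound holds throughout (b).

Let $u(t)$ be the zero of $G_t$. Strong convexity gives $\|u-u(t)\|\leqslant1/10$. Moreover, $\|u(t)-a\|$ is nonincreasing in $t$, as one sees by adding the optimality inequalities for two values of $t$. Hence $1/\vartheta\leqslant2+10\|u(\kappa)-a\|$, and (b) terminates.

Each step of (c) at least halves $\|G_\kappa(u)\|$. This proves (4.3) and also $\|u^{j+1}-u(\kappa)\|\leqslant1/10$. Thus $1/\vartheta\leqslant3+10\|u^{j+1}-a\|$ throughout (b). Every pass of (b) except possibly the last lowers $\ln t$ by $\ln(1+\vartheta)\geqslant\vartheta/2$. The stated count follows. □

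**Lemma 4.3.** *If $\|u^*\|^2\leqslant3R^2$, then Steps 0 and 1 need at most $100\Lambda^2R^{2/3}$ linear systems, and $\|u^N-u^*\|\leqslant1/2$.*

*Proof.* We analyse Step 1 without the limit on the number of systems, and show that the limit is not exceeded. Put
$$M_j:=\frac{(1-\tau)^{-j}}{300q},\qquad E_j:=M_j\big(F(u^j)-F(u^*)\big)+\tfrac12\|v^j-u^*\|^2.$$
Since $u^0$ is the projection of the origin onto $\mathcal U$, (3.4) gives $E_0\leqslant\|u^0-u^*\|^2\leqslant\|u^*\|^2\leqslant3R^2$.

We prove by induction that $E_j\leqslant4R^2$ for $j\leqslant N$. Suppose this holds up to some index $j<N$. The point $a^j$ is a convex combination of $v^0,\dots,v^j$, so $\|a^j-u^*\|\leqslant3R$. By (3.4), $\|\nabla F(a^j)\|\leqslant900qR$, and Lemma 4.2 applies. As $\kappa_j=1/(\tau^2M_{j+1})$, inequality (4.3) reads
$$\|\tau M_{j+1}\nabla F(u^{j+1})+v^{j+1}-v^j\|\leqslant1/N.\tag{4.5}$$
We have $u^{j+1}=(1-\tau)u^j+\tau v^{j+1}$ and $M_j=(1-\tau)M_{j+1}$. Convexity of $F$ therefore gives
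$$M_jF(u^j)+\tau M_{j+1}F(u^*)\geqslant M_{j+1}F(u^{j+1})+\tau M_{j+1}\langle\nabla F(u^{j+1}),u^*-v^{j+1}\rangle.$$
Combine this with (4.5) and the identity
$$2\langle v^{j+1}-v^j,u^*-v^{j+1}\rangle=\|v^j-u^*\|^2-\|v^{j+1}-u^*\|^2-\|v^{j+1}-v^j\|^2.$$
The result is
$$E_{j+1}+\tfrac12\|v^{j+1}-v^j\|^2\leqslant E_j+\sqrt{2E_{j+1}}/N.\tag{4.6}$$
By summation, $\bar E:=\max_{i\leqslant j+1}E_i$ satisfies $\bar E\leqslant3R^2+\sqrt{2\bar E}$. Since $R>80$, this forces $\bar E\leqslant4R^2$ and completes the induction.

Now $300qM_N\geqslant\exp\Lambda=(10R)^4$. By (3.4),
$$\|u^N-u^*\|^2\leqslant\frac{R^2}q\cdot\frac{4R^2}{M_N}\leqslant0.12<\frac14.$$

It remains to count the steps. Summing (4.6) gives $\sum_j\|v^{j+1}-v^j\|^2\leqslant8R^2$. Since $N\leqslant2\Lambda/\tau=2\Lambda R^{2/3}$,
$$\sum_{j<N}\|u^{j+1}-a^j\|=\tau\sum_{j<N}\|v^{j+1}-v^j\|\leqslant\tau\sqrt{8R^2N}\leqslant4\sqrt\Lambda\,R^{2/3}.$$
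Furthermore, $\ln(t_0/\kappa_j)\leqslant\ln(30R)+2\tau N\leqslant3\Lambda$ and $\lceil\log_2(N/\tau)\rceil\leqslant3\Lambda$. By Lemma 4.2 and $\Lambda>25$, the number of systems, including that of Step 0, is at most
$$1+22\Lambda N+240\Lambda^{3/2}R^{2/3}\leqslant1+(44+48)\Lambda^2R^{2/3}\leqslant100\Lambda^2R^{2/3}.\qquad\square$$

The next lemma is the key to the exponent $1/3$ of $1/\varepsilon$. After rescaling, a single block of a solution can be as large as $U/\theta$, but the sizes of all blocks add up to only $O(q)$.

**Lemma 4.4.** *Suppose that $\mathcal A$ contains a point $w^*$ with $0\preceq w^*\preceq U\mathbf e$. Then every round of the run with bound $U$ succeeds.*

*Proof.* For a given round, put $\bar v:=P_{\xi^{-1/2}}w^*\in\mathcal C$, so that $Tw^*=4\ell\bar v$. We prove by induction that every round has a point $\bar u$ with
$$\bar u\in\mathcal U,\qquad\bar u\succeq\ell(\mathbf e+3\bar v),\qquad\|\bar u\|\leqslant R.\tag{4.7}$$
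This implies (4.1), so the round succeeds by Lemmas 4.1 and 4.3.

In the first round, $\theta=U$, $\xi=2U\mathbf e$ and $\bar v=w^*/(2U)\preceq\mathbf e/2$. The point $\bar u:=T(w^*+\frac U2\mathbf e)=\ell(\mathbf e+4\bar v)$ has norm at most $3\ell\sqrt q$. Hence it satisfies (4.7).

Suppose that (4.7) holds in some round. Mark the quantities of the next round by $+$. We have $\xi^+=w^++\theta\mathbf e\succeq T^{-1}u^N\in\operatorname{int}\mathcal C$. By the facts in Section 2, $(\xi^+)^{-1}\preceq T(u^N)^{-1}$. Lemma 4.1 and (4.7) then give
$$\langle\mathbf e,\bar v^+\rangle=\langle(\xi^+)^{-1},w^*\rangle\leqslant4\ell\langle(u^N)^{-1},\bar v\rangle\leqslant\tfrac43\langle(u^N)^{-1},\bar u\rangle\leqslant8q.\tag{4.8}$$
Also $w^*\preceq U\mathbf e\preceq(U/\theta^+)\xi^+$, so $\|\bar v^+\|_\infty\leqslant U/\theta^+$. By (2.1) and (4.8),
$$\|\bar v^+\|^2\leqslant8qU/\theta^+.$$

Both $w^+$ and $w^*$ lie in $\mathcal A$. Hence $\mathcal U^+$ contains the point
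$$\bar u^+:=T^+\Big(\frac{w^++3w^*}4+\frac{\theta^+}2\mathbf e\Big)=\tfrac14T^+(\xi^++3w^*)=\ell(\mathbf e+3\bar v^+).$$
Its norm satisfies
$$\|\bar u^+\|^2\leqslant\ell^2(q+48q+72qU/\theta^+)\leqslant121\ell^2qU/\theta^+=(R^+)^2.$$
Thus (4.7) holds in the next round. □

We can now prove the iteration bound.

**Theorem 4.1.** *Let Assumption 1.1 hold. There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1]$, every starting point and every admissible choice of parameters, Algorithm 3.1 generates a trial point with $\theta^+\leqslant\varepsilon$, and hence an $\varepsilon$-solution, within*
$$C\Big(\frac{rU_*}\varepsilon\Big)^{1/3}\ln^{8/3}\frac{2rU_*}\varepsilon$$
*iterations.*

*Proof.* Let $(x^*,y^*,s^*)$ solve (1.1) with $\|(x^*,s^*)\|_\infty\leqslant U_*$. If $U\geqslant U_*$, then
$$w^*:=(x^*,\ s^*,\ U\mathbf e-x^*,\ U\mathbf e-s^*)$$
lies in $\mathcal A_U$ and satisfies $0\preceq w^*\preceq U\mathbf e$. By Lemma 4.4, such a run never fails. So all bounds used are powers of two with $1\leqslant U<2U_*$.

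Consider the rounds up to the first success with $\theta^+\leqslant\varepsilon$. Each of them has $\theta\geqslant\varepsilon$: either $\theta=U\geqslant1$, or $\theta$ was returned by an earlier success. Each takes at most
$$100\Lambda^2R^{2/3}=O\Big((rU/\theta)^{1/3}\ln^{8/3}\frac{2rU_*}\varepsilon\Big)$$
iterations, because $q=4r$. Sum first over $\theta=U,U/2,\dots$ with $\theta\geqslant\varepsilon$, and then over $U$. Both sums are geometric, and the bound follows. □

The next theorem gives global convergence. Its first assertion does not presuppose an accumulation point. Boundedness results like its last assertion are known for related algorithms, e.g., [10].

**Theorem 4.2.** *Let Assumption 1.1 hold. Then $\Psi(z^k)\to0$, so every accumulation point of $\{z^k\}$ is a zero of $H$. The trial points form an infinite bounded sequence whose accumulation points are zeros of $H$. If (P) and (D) are strictly feasible, then $\{z^k\}$ is bounded as well.*

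*Proof.* By the preceding proof, there is a last run. It has infinitely many successful rounds, and $\theta^+\to0$. The trial points are bounded by (3.7) and the rank assumption. Their accumulation points have $\mu=0$ and solve (1.1). Hence $\Psi\to0$ along the trial points.

By (3.10), $\Gamma_k$ decreases to some $\Gamma^*\geqslant0$. If iteration $k$ yields a trial point $\hat z$, then $\Psi(z^{k+1})\leqslant\Psi(\hat z)$, and so $\Gamma_{k+1}\leqslant\eta_{\max}\Gamma_k+\Psi(\hat z)$. In the limit, $\Gamma^*\leqslant\eta_{\max}\Gamma^*$. Thus $\Gamma^*=0$ and $\Psi(z^k)\to0$.

Now let $(x^\circ,y^\circ,s^\circ)$ be strictly feasible. For $z=z^k$, write $h:=\|H(z)\|$ and $Z:=1+\|x\|+\|s\|$. Then $h\to0$, $\mu\leqslant h$ and $\|y\|=O(Z)$. Put
$$x':=x+\mu s-\varphi/2,\qquad s':=s+\mu x-\varphi/2.$$
The definition of $\varphi$ gives $x',s'\in\mathcal K$ and $x'\circ s'=\mu^2\mathbf e$. The linear components of $H$ give $\langle x-x^\circ,s-s^\circ\rangle=O(hZ)$. Therefore
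$$\langle x'-x^\circ,s'-s^\circ\rangle=\mu(\|x\|^2+\|s\|^2)+\mu^2\langle x,s\rangle+O(hZ).$$
The first two terms on the right have a nonnegative sum when $\mu\leqslant1$. Hence
$$\langle x',s^\circ\rangle+\langle x^\circ,s'\rangle\leqslant r\mu^2+\langle x^\circ,s^\circ\rangle+O(hZ).$$
The left side is at least a fixed positive multiple of $\|x'\|+\|s'\|$, and $\|x'\|+\|s'\|\geqslant(1-\mu)(Z-1)-h$. Since $h\to0$, $Z$ is bounded. □

Finally, the trial points do not disturb the fast local convergence.

**Theorem 4.3.** *Let Assumption 1.1 hold, and let $z^*$ be an accumulation point of $\{z^k\}$. If every matrix in the Clarke generalized Jacobian $\partial H(z^*)$ is non-singular, then $z^k\to z^*$,*
$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2),\qquad\mu_{k+1}=O(\mu_k^2).$$

*Proof.* By Theorem 4.2, $H(z^*)=0$. Non-singularity of $\partial H(z^*)$ implies that $H'(z)^{-1}$ is uniformly bounded for $z$ near $z^*$ with $\mu>0$ ([17], Proposition 3.1). For such $z$, strong semismoothness gives
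$$H(z)-H'(z)(z-z^*)=O(\|z-z^*\|^2).\tag{4.9}$$
Consequently,
$$\|z-z^*\|=O(\|H(z)\|)\tag{4.10}$$
near $z^*$, first for $\mu>0$ and then, by continuity, for $\mu\geqslant0$. So $z^*$ is an isolated zero of $H$. The solution set of (1.1) is convex, so $z^*$ is the only zero. By Theorem 4.2, the trial points converge to $z^*$.

Let $k$ be large and $z^k$ close to $z^*$. Since $\beta_k\leqslant\gamma\Psi(z^k)=O(\|z^k-z^*\|^2)$, equations (3.8) and (4.9) give
$$\|z^k+\Delta z^k-z^*\|=O(\|z^k-z^*\|^2).$$
By (4.10), $\Psi(z^k+\Delta z^k)=O(\Psi(z^k)^2)$. As $\Psi(z^k)\leqslant\Gamma_k$ and $2\sigma(1-\mu_0\gamma)<1$, the test (3.9) accepts $\alpha_k=1$.

Whichever point Step 3 selects, it lies in the neighbourhood where (4.10) holds. Hence
$$\|z^{k+1}-z^*\|=O(\|H(z^{k+1})\|)=O(\|H(z^k+\Delta z^k)\|)=O(\|z^k-z^*\|^2).$$
By induction, the whole sequence converges quadratically.

A trial point generated at iteration $k$ has $\theta^+\geqslant2^{-k-1}$, and so $\Psi(\hat z)\geqslant4^{-k-1}$. On the other hand, $\Psi(z^k+\Delta z^k)$ tends to zero faster than any geometric sequence. Thus only finitely many trial points are selected. Also, $\Psi(z^k)$ eventually decreases monotonically to zero, so $\beta_k=\gamma\Psi(z^k)$ for large $k$. For such $k$,
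$$\mu_{k+1}=\mu_0\gamma\Psi(z^k)=O(\Psi(z^{k-1})^2)=O(\mu_k^2).\qquad\square$$

## 5. Two consequences

Path-following methods are usually assessed by how fast they reduce the duality gap of feasible points. Theorem 4.1 can be put in that form.

**Corollary 5.1.** *Let $A$ have full row rank. Suppose that a feasible point $(x^\circ,y^\circ,s^\circ)$ of (P) and (D) is given, with $x^\circ-\rho\mathbf e\in\mathcal K$ and $s^\circ-\rho\mathbf e\in\mathcal K$ for some $\rho\in(0,1]$. For every $\nu\in(0,1]$, an exactly feasible primal-dual point with duality gap at most $\nu\langle x^\circ,s^\circ\rangle$ can be found in $\tilde O\big((rU_*/(\rho\nu))^{1/3}\big)$ iterations.*

*Proof.* Compute a $\rho\nu$-solution $(x,y,s)$. By (1.2), the point
$$\frac{(x,y,s)+\nu(x^\circ,y^\circ,s^\circ)}{1+\nu}$$
is feasible. Its duality gap is $\nu\langle x^\circ,s^\circ\rangle/(1+\nu)$. □

In particular, if $U_*/\rho$ is bounded, the initial gap is reduced by any fixed factor in $\tilde O(r^{1/3})$ iterations. The corresponding bound in [6], [16] is $O(\sqrt r)$.

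The second consequence concerns regression.

**Corollary 5.2.** *Let $\mathcal M\subset\mathcal R^{d_1}\times\dots\times\mathcal R^{d_q}$ be a nonempty affine set, where $q\geqslant2$, and let $t^*:=\min_{v\in\mathcal M}\max_i\|v_i\|$. For $\varepsilon\in(0,1]$, a point $v\in\mathcal M$ with $\max_i\|v_i\|\leqslant(1+\varepsilon)t^*$ can be found by solving*
$$O\big((q/\varepsilon)^{1/3}\ln^{11/3}(2q/\varepsilon)\big)$$
*least-squares problems over $\mathcal M$ with block diagonal weights.*

*Proof.* Let $t_1$ be the least Euclidean norm of a point of $\mathcal M$. We may assume $t_1>0$. Then $t_1/\sqrt q\leqslant t^*\leqslant t_1$.

To test a level $t>0$, let $\mathcal A$ consist of the vectors with blocks $(t,v_i)$, $v\in\mathcal M$. Perform the run with bound $U=2t$ until it fails or reaches $\theta^+\leqslant\varepsilon t/3$. As in Theorem 4.1, this takes $O((q/\varepsilon)^{1/3}\ln^{8/3}(2q/\varepsilon))$ linear systems, each of the stated form.

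If the run fails, then $t<t^*$ by Lemma 4.4. Otherwise (3.6) gives a point with $\max_i\|v_i\|\leqslant(1+\varepsilon/3)t$. The level $t_1$ passes the test. Bisection on $\ln t$ therefore finds a passing level $t\leqslant(1+\varepsilon/3)t^*$ in $O(\ln(2q/\varepsilon))$ tests. Finally, $(1+\varepsilon/3)^2\leqslant1+\varepsilon$. □

For $d_1=\dots=d_q=1$ this is $\ell_\infty$ regression. Up to logarithmic factors, Corollary 5.2 improves the bound of [3] by a factor $\varepsilon^{-1/3}$. It also improves the bound of [11] when $\varepsilon\ll(\dim\mathcal M)/q$.

## 6. Conclusions

We have added a second smoothing step to the non-monotone algorithm of [20]. If $A$ has full row rank and the optimality system is solvable, the resulting algorithm finds an $\varepsilon$-solution in $\tilde O((rU_*/\varepsilon)^{1/3})$ iterations and drives its merit function to zero. It converges quadratically under the same non-singularity hypothesis as in [20].

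The gain over square-root bounds is confined to moderate accuracy. The constants were chosen to simplify the proofs, and the algorithm has not been tested numerically.
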